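# Communication-Optimal ADMM for High-Dimensional, Ill-Conditioned Hierarchical Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often each link of a tree network must be used to solve a convex problem with parent–child constraints. We assume that the optimal cost of the subtree below each link $v$ is smooth and strongly convex, with condition number $\kappa_v$. For a budget of $T_v$ queries on link $v$, let $\Gamma$ be the largest sum of $\sqrt{\kappa_v}/T_v$ along a root-to-leaf path. A restarted multirate ADMM achieves relative squared error $O(e^{-c/\Gamma})$ on every tree and in every dimension. If the numbers $\kappa_v^{-1/2}$ sum to at most $1/32$ along each such path, every method has error $\Omega(e^{-C/\Gamma})$ in the worst case over costs and dimension. Here $c$ and $C$ are absolute constants. The lower bound allows randomization, adaptive schedules and unlimited local computation, provided that message lengths and the number of rounds are subexponential in the dimension. Under the same condition, an explicit recursion gives the least total communication for each topology, up to absolute constants. In the same model but without that condition, we find the optimal order of the number of rounds when all $\kappa_v\ge64$. We also show that long chains need more than polylogarithmically many queries per link for every fixed condition number above one.

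## I. Introduction

The alternating direction method of multipliers (ADMM) [2] divides a convex problem among agents, who solve local subproblems and reconcile their answers by exchanging messages. The agents often form a tree. In a distribution grid, for example, a utility talks to aggregators and each aggregator talks to its own loads.

Nguyen, Wei and Nghiem [1] compare three ADMM schemes for such networks. Nested ADMM (nADMM), used for instance in [3], answers each query with a full inner loop, so its loop counts multiply down the tree. Flattened ADMM (fADMM) relays every message to or from the root. The hierarchical ADMM (hADMM) proposed in [1] uses each link once in each direction per iteration. Its authors certify a linear rate by a semidefinite program and suggest this certificate as a guide to designing the tree. Behind their comparison is a question about all methods: *how much communication does a given tree need, and how should it be divided among the links?*

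For one link with condition number $\kappa$, ADMM needs $O(\sqrt\kappa\log(1/\varepsilon))$ exchanges [4]. This order is optimal for methods whose messages are built from gradients and local solves [5], [6]. On a tree, one might hope to give each link only the exchanges it would need on its own. Lower bounds based on the diameter [6] do not exclude this, because they count time during which most links may be idle. We show that the hope fails in high dimension: the demands of ill-conditioned links in series add up.

Several related results are known. Zhang and Jaillet [7] update dual blocks at different rates and obtain sublinear bounds governed by an average of the update periods. Tuned penalties give finite convergence for quadratic problems on trees [8], and Sinha and de Sturler [9] design trees and penalties jointly for separable quadratic consensus. Interior-point methods can be run on trees by exchanging matrices [10]. For strongly convex Lipschitz costs on a chain, dual dynamic programming has a dimension-free bound that is doubly exponential in the depth [11]. These works do not characterize the link budgets that general parent–child coupling requires.

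We assume throughout that the subtree costs are smooth and strongly convex. Our lower bounds are worst cases over the dimension, and they apply to all protocols with subexponential message length and round count. The **main contributions** are as follows.

- We give a multirate ADMM (mADMM) whose linear rate depends only on the path sum $\Gamma$ (Theorem 1).
- When $\sum\kappa_v^{-1/2}\le1/32$ along each root-to-leaf path, we prove that this rate is optimal up to absolute constants, for every tree and every choice of budgets (Theorem 2). This yields the least total communication of each topology and the rates that attain it (Theorem 3).
- Without that restriction, we determine the order of the number of rounds when all $\kappa_v\ge64$ (Theorem 4). For every fixed $\kappa>1$, we show that arbitrarily long chains of $N$ links need $N^{1+\Omega(1/\log\log N)}$ queries to reach a constant accuracy depending on $\kappa$ (Theorem 5).

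**Notation:** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $f^*$ for the convex conjugate and $[M]=\{1,\dots,M\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex if it stays convex after subtracting $\frac\mu2\|\cdot\|^2$.

## II. Problem Formulation and Related Literature

### A. Hierarchical optimization over tree networks

Consider a tree with root $o$ and $N$ other nodes. Link $v$ joins a non-root node $v$ to its parent $p(v)$. Let $\mathcal C_v$ be the set of children of $v$, and let $\mathcal T_v$ consist of $v$ and its descendants. A *branch* is the set of links on a root-to-leaf path. An *antichain* is a set of links that meets each branch at most once. The problem of [1] is

$$\min_x\ \sum_v f_v(x_v)\quad\text{s.t.}\quad A_vx_{p(v)}+B_vx_v=c_v\quad(v\ne o).\tag{1}$$

Introduce the link variables $u_v=A_vx_{p(v)}=c_v-B_vx_v\in\mathbb R^s$. Let $F_v$ be the infimum of $f_v$ when the variables of the links at $v$ are fixed. Then (1) becomes

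$$\min_u\ \sum_vF_v\big(u_v,(u_j)_{j\in\mathcal C_v}\big).\tag{2}$$

Here and below, terms involving a link above the root are omitted. We assume that every $F_v$ is closed, proper and convex. Conversely, (2) has the form (1) with $x_v=(u_v,(u_j)_{j\in\mathcal C_v})$.

### B. Subtree costs and accuracy

The *subtree cost* of link $v$ is

$$V_v(u)=\inf_{(u_j)}\Big\{F_v\big(u,(u_j)_{j\in\mathcal C_v}\big)+\sum_{j\in\mathcal C_v}V_j(u_j)\Big\}.\tag{3}$$

This is the function that nADMM presents to the parent of $v$.

**Scenario 1.** For every link $v$, the function $V_v$ is finite, $\mu_v$-strongly convex and $L_v$-smooth, with $0<\mu_v\le L_v$.

Put $\kappa_v=L_v/\mu_v$ and $\lambda_v=\sqrt{\kappa_v}$. The root cost and the costs of intermediate nodes may be nonsmooth and may contain constraints.

*Remark 1.* Scenario 1 holds if every non-root $f_v$ is $\mu$-strongly convex and $L$-smooth and every $B_v$ has full row rank. Indeed, $u_v$ is then a surjective affine function on the affine space defined by the constraints inside $\mathcal T_v$. After a linear change of $u_v$, this function is an orthogonal projection plus a constant, and partial minimization preserves $\mu$ and $L$. In these coordinates one can take $\kappa_v=L/\mu$, whatever the coupling matrices are.

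Minimizing from the root downward shows that (2) has a unique solution $u^\star$. The multipliers $y_v^\star=\nabla V_v(u_v^\star)$ satisfy

$$\big(y_v^\star,(-y_j^\star)_{j\in\mathcal C_v}\big)\in\partial F_v\big(u_v^\star,(u_j^\star)_{j\in\mathcal C_v}\big).\tag{4}$$

We measure an estimate $w_v=(z_v,y_v)$ of $w_v^\star=(u_v^\star,y_v^\star)$ by

$$\mathcal E(w)=\max_{\text{antichains }\mathcal A}\ \sum_{v\in\mathcal A}\Big(\mu_v\|z_v-u_v^\star\|^2+L_v^{-1}\|y_v-y_v^\star\|^2\Big).\tag{5}$$

Each level of links is an antichain, so $\mathcal E$ bounds the total weighted error on every level.

### C. Communication model

A *method* is a family of protocols, one for each dimension $s$. All nodes know the tree, the numbers $\mu_v,L_v$ and a shared random seed. Only node $v$ knows $F_v$.

In each synchronous round, a node may send a bit string to each neighbor or stay silent. Its actions may be arbitrary functions of its data, the seed and the messages received in earlier rounds. At the end, node $v$ outputs $w_v$. A message from a parent to a child is a *query*, and a message in the other direction is a *response*.

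A method is *admissible* if its number of rounds and its message length are $e^{o(s)}$. In particular, messages may contain matrices. Its *error* is the supremum of $\mathbb E\,\mathcal E(w)$ over all $s$ and all instances that satisfy Scenario 1 and $\mathcal E(0)\le1$.

For positive budgets $T=(T_v)$, consider the admissible methods that send, on every such instance, at most $T_v$ queries over link $v$ in expectation. Let $\operatorname{err}(T)$ be the infimum of their errors.

### D. Related techniques

Different update rates combined with time averaging appear in [7]. The energy balance in our convergence proof is a passivity argument of the kind used for delayed links in [12]. Restarting a primal–dual method from its average follows [13]. The additional step is an error bound for trees in which the numbers $\lambda_v$ add along a branch.

Our lower bounds use three earlier ideas:

- the pointer-chasing argument of Nisan and Wigderson [14];
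- functions that vary slowly on a logarithmic scale, as in the nearly linear maps of Kalton and Peck [15];
- the *spread* of a distribution, used by Paterson et al. [16] to bound the progress of a controlled diffusion (see also [17]).

We combine them by converting random walks on the tree into convex instances with prescribed subtree condition numbers.

## III. Multirate ADMM (mADMM) Algorithm

### A. Local augmented Lagrangians

Both ends of link $v$ store a common state $w_v=(z_v,y_v)$. The parent holds a copy $u_v^+$ of the link variable, and the child holds a copy $u_v^-$. With $\rho_v=\sqrt{\mu_vL_v}$, node $v$ minimizes

$$\begin{aligned}F_v\big(u_v^-,(u_j^+)_{j\in\mathcal C_v}\big)&-y_v^\top u_v^-+\tfrac{\rho_v}2\|u_v^--z_v\|^2\\&+\sum_{j\in\mathcal C_v}\Big(y_j^\top u_j^++\tfrac{\rho_j}2\|u_j^+-z_j\|^2\Big)\end{aligned}\tag{6}$$

over its own copies.

### B. The algorithm

The algorithm works in epochs. Each epoch has a logical time $t\in[0,1)$, which link $v$ divides into $n_v$ equal periods.

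**Algorithm 1 (one epoch of mADMM).** The input is an estimate $w^0$ and positive integers $n_v$.

1. At each time $t$, every node holds the minimizer of (6) for the current states of its links. It recomputes this minimizer whenever one of those states changes.
2. At the end of the $k$-th period of link $v$, the parent sends the query $\bar u_v^+$ and the child sends the response $\bar u_v^-$. These are the time averages of their copies over that period. Both ends set
$$z_v^k=\tfrac12(\bar u_v^++\bar u_v^-),\qquad y_v^k=y_v^{k-1}+\tfrac{\rho_v}2(\bar u_v^+-\bar u_v^-).\tag{7}$$
3. The epoch returns $\hat w_v=\frac1{n_v}\sum_{k=1}^{n_v}w_v^k$. The next epoch starts from $\hat w$.

As in hADMM, each message is one vector sent between a parent and a child. With equal rates, an epoch is ordinary ADMM with one consensus variable per link, followed by averaging.

*Remark 2.* Rounding makes a fixed number of epochs, started at zero, into an admissible method. Let both ends use the rounded messages in (7). Proximal maps are nonexpansive, so all iterates are Lipschitz in the initial point and the rounding errors, with constants independent of $s$ and of the costs. The exact run from $w^\star$ is constant, and $\mathcal E(0)\le1$ bounds $w^\star$, so all messages are bounded. Rounding each entry to precision $\delta/\sqrt s$ therefore takes $O(s\log(2s))$ bits per message and changes the output by $O(\delta)$.

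## IV. Convergence and Optimality of mADMM

For positive numbers $T_v$, define

$$\Gamma(T)=\max_{\text{branches }\mathcal B}\ \sum_{v\in\mathcal B}\frac{\sqrt{\kappa_v}}{T_v}.\tag{8}$$

The matching lower bound on link budgets needs one more condition.

**Scenario 2.** Scenario 1 holds, and $\sum_{v\in\mathcal B}\kappa_v^{-1/2}\le1/32$ for every branch $\mathcal B$.

For a tree with $D$ levels of nodes and a common $\kappa$, this means $\sqrt\kappa\ge32(D-1)$. Table I lists the results.

**Table I. Assumptions and results.**

| Assumption | Result |
|---|---|
| Scenario 1 | Theorem 1: linear rate of mADMM |
| Scenario 2 | Theorems 2 and 3: optimal budgets and total cost |
| Scenario 1, all $\kappa_v\ge64$ | Theorem 4: optimal number of rounds |
| Scenario 1, chains, fixed $\kappa>1$ | Theorem 5: superlinear total communication |

### A. Convergence rate of mADMM

**Theorem 1.** *Under Scenario 1, if $\Gamma(n)\le1/12$, one epoch of Algorithm 1 gives $\mathcal E(\hat w)\le\frac49\mathcal E(w^0)$.*

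*Proof.* See Appendix A.

### B. Optimal link budgets

**Theorem 2 (Path-sum law).** *Under Scenario 2, for every tree and all positive budgets $T$,*

$$2^{-13-136/\Gamma(T)}\ \le\ \operatorname{err}(T)\ \le\ 2^{1-1/(13\Gamma(T))}.\tag{9}$$

*The upper bound needs only Scenario 1. It is attained by mADMM, with one response per query. The lower bound places no budget on responses.*

*Proof.* See Appendix C.

For $\varepsilon\le2^{-14}$, the budgets that achieve error $\varepsilon$ are therefore, up to absolute constants, those satisfying

$$\sum_{v\in\mathcal B}\frac{\sqrt{\kappa_v}}{T_v}\lesssim\frac1{\log(1/\varepsilon)}\quad\text{on every branch }\mathcal B.$$

Now let each query on link $v$ have a price $\pi_v>0$. From the leaves upward, define

$$S_v=\Big(\sum_{j\in\mathcal C_v}W_j^2\Big)^{1/2},\qquad W_v=\sqrt{\pi_v\lambda_v}+S_v,\qquad W=S_o.\tag{10}$$

From the root downward, with $\omega_o=1$, define

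$$\omega_v=\omega_{p(v)}\frac{W_v^2}{S_{p(v)}^2},\qquad\tau_v=\frac1W\sqrt{\frac{\pi_v\lambda_v}{\omega_v}}.\tag{11}$$

**Theorem 3 (Cost of a topology).** *Let $0<\varepsilon<1$. Under Scenario 1, mADMM with $n_v=\lceil12\lambda_v/\tau_v\rceil$ achieves error $\varepsilon$ at total price at most $13W^2\lceil\log_2(1/\varepsilon)\rceil$. Under Scenario 2, every admissible method with error at most $\varepsilon$ has worst-case expected price at least $W^2(\log_2(1/\varepsilon)-13)/136$.*

*Proof.* See Appendix C.

*Remark 3.* The extra condition in Scenario 2 cannot simply be dropped. If all $\kappa_v=1$, each $V_v$ is a known quadratic plus an affine function, and one upward and one downward pass solve the problem. Also, our hard instances are nonquadratic and have very large dimension. Low-dimensional problems and special classes such as consensus may need less communication.

### C. Trees of arbitrary depth

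Let $\Lambda=\max_{\mathcal B}\sum_{v\in\mathcal B}\sqrt{\kappa_v}$. The next result is a hierarchical counterpart of the diameter bound in [6].

**Theorem 4.** *Assume Scenario 1 and let $0<\varepsilon<1$. With all $n_v=\lceil12\Lambda\rceil$, mADMM achieves error $\varepsilon$ in at most $13\Lambda\lceil\log_2(1/\varepsilon)\rceil$ rounds. If all $\kappa_v\ge64$, every admissible method with error at most $\varepsilon$ needs at least $\Lambda(\log_2(1/\varepsilon)-13)/64$ rounds in the worst case.*

*Proof.* See Appendix D.

**Theorem 5.** *Fix $\kappa>1$ and put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For an integer $k\ge1$, consider Scenario 1 on a chain of $N=\lceil12k/q^2\rceil^k$ links with all $\kappa_v=\kappa$. Every admissible method with error below $1/(256\sqrt\kappa)$ has a worst-case expected number of queries of at least $\frac12(3/2)^kN$. For large $k$, this exceeds $N^{1+0.4/\ln\ln N}$.*

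*Proof.* See Appendix E.

## V. Examples

Assume Scenario 2, unit prices and a common $\kappa$. Suppose that nodes on the same level have equally many children, and let $N_d$ be the number of links on level $d$. Then (10) gives

$$W^2=\sqrt\kappa\,\Big(\sum_d\sqrt{N_d}\Big)^2.$$

By Theorem 2, a method that gives all links the same budget, as hADMM does, needs at least of order $N\Lambda$ queries per bit of accuracy. Table II compares the two quantities.

**Table II. Queries per bit of accuracy, divided by $\sqrt\kappa$, up to absolute constants.**

| Topology | Optimal rates | Best equal rates |
|---|---|---|
| Star | $N$ | $N$ |
| Complete binary tree | $N$ | $N\log N$ |
| Chain of $h$ links ending in a star with $h^2$ leaves | $h^2$ | $h^3$ |
| Chain | $N^2$ | $N^2$ |

On a chain, any one link needs only $O(\sqrt\kappa)$ queries per bit if the other links are free. Nevertheless, the average over all links must be of order $N\sqrt\kappa$.

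The rates in Theorem 3 are proportional to $N_d^{-1/2}$ on level $d$, up to rounding. Thus the links near the root should be used most often, which reverses the allocation made by nADMM.

## VI. Conclusion

For smooth, strongly convex subtree costs, a restarted multirate ADMM converges at a rate set by the largest path sum of $\sqrt{\kappa_v}/T_v$. Under Scenario 2, no admissible method improves this rate by more than an absolute factor in the worst case over the dimension. The number $W^2$ then measures the communication cost of a topology. For trees that are deep compared with $\sqrt\kappa$, Theorem 5 shows that depth still has a price, but the optimal total communication remains open.

## Appendix A. Proof of Theorem 1

In all appendices we multiply $u_v,z_v$ by $\sqrt{\rho_v}$ and divide $y_v$ by $\sqrt{\rho_v}$. Then $\rho_v=1$, $\mu_v=1/\lambda_v$, $L_v=\lambda_v$, and

$$\mathcal E(w)=\max_{\mathcal A}\sum_{v\in\mathcal A}\|w_v-w_v^\star\|^2/\lambda_v.$$

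In this appendix we also translate $u$ by $u^\star$ and subtract from each $F_v$ the supporting affine function given by (4). This translates the iterates by $w^\star$. We may therefore assume that $w^\star=0$ and that $F_v,V_v$ and their conjugates attain the minimum value zero at the origin. Both $V_v$ and $V_v^*$ are $\lambda_v$-smooth and bounded below by $\|\cdot\|^2/(2\lambda_v)$. Write $\Gamma=\Gamma(n)$.

*Step 1: energy balance.* At time $t$, put $y_v^+=y_v+u_v^+-z_v$ and $y_v^-=y_v-u_v^-+z_v$. Optimality in (6) says that $(y_v^-,(-y_j^+))\in\partial F_v(u_v^-,(u_j^+))$. Summing the Fenchel equalities over the nodes gives

$$\sum_v\Big[F_v\big(u_v^-,(u_j^+)\big)+F_v^*\big(y_v^-,(-y_j^+)\big)\Big]=\sum_{v\ne o}\Pi_v,\tag{12}$$

where $\Pi_v=\langle u_v^-,y_v^-\rangle-\langle u_v^+,y_v^+\rangle$.

Fix a link and its $k$-th period, and drop the index $v$. By (7), the two period averages $(\bar u^\pm,\bar y^\pm)$ have midpoint $w^k$ and satisfy

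$$\bar u^+-\bar u^-=2(y^k-y^{k-1}),\qquad\bar y^+-\bar y^-=2(z^k-z^{k-1}).\tag{13}$$

During the period, $\Pi$ is a fixed concave function of $(u^-,u^+)$. By Jensen's inequality, its average is at most

$$\langle\bar u^-,\bar y^-\rangle-\langle\bar u^+,\bar y^+\rangle=2\langle w^{k-1}-w^k,w^k\rangle\le\|w^{k-1}\|^2-\|w^k\|^2.$$

Let $\hat w_v^\pm=(\hat u_v^\pm,\hat y_v^\pm)$ be the averages over the whole epoch. Their midpoint is $\hat w_v$. Let $\hat F_v$ and $\hat F_v^*$ be the two terms on the left of (12), evaluated at these averages. Put

$$E_0=\sum_v\|w_v^0\|^2/n_v,\qquad E_1=\sum_v\|w_v^{n_v}\|^2/n_v.$$

Integrating (12) and using convexity gives the first inequality below. Summing (13) over the periods gives the second:

$$\sum_v(\hat F_v+\hat F_v^*)\le E_0-E_1,\qquad\sum_vn_v\|\hat w_v^+-\hat w_v^-\|^2\le8(E_0+E_1).\tag{14}$$

*Step 2: propagation up the tree.* Define

$$G_v=\sum_{i\in\mathcal T_v}\hat F_i,\qquad R_v=\sum_{i\in\mathcal T_v}n_i\|\hat u_i^+-\hat u_i^-\|^2.$$

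Let $\Gamma_v$ be the largest sum of $\lambda_i/n_i$ along a downward path that begins with link $v$. We claim that

$$\sqrt{V_v(u)}\le\sqrt{G_v}+\sqrt{\Gamma_vR_v/2}\quad\text{for all }u\text{ on the segment }[\hat u_v^-,\hat u_v^+].\tag{15}$$

Assume this for the children of $v$. Put $\Gamma'=\Gamma_v-\lambda_v/n_v$ and $R'=\sum_{j\in\mathcal C_v}R_j$. By (3) and Minkowski's inequality,

$$\sqrt{V_v(\hat u_v^-)}\le\Big(\hat F_v+\sum_{j\in\mathcal C_v}V_j(\hat u_j^+)\Big)^{1/2}\le\sqrt{G_v}+\sqrt{\Gamma'R'/2}.$$

A nonnegative $\lambda$-smooth function $V$ satisfies $\|\nabla V\|^2\le2\lambda V$, so $\sqrt V$ is $\sqrt{\lambda/2}$-Lipschitz. Moving along the segment therefore adds at most $\sqrt{(\Gamma_v-\Gamma')(R_v-R')/2}$. The Cauchy–Schwarz inequality now proves (15).

Definition (3) also gives

$$V_v^*(y)\le F_v^*\big(y,(-y_j)\big)+\sum_{j\in\mathcal C_v}V_j^*(y_j)$$

for all $y$ and $y_j$. Hence the same induction applies to the dual variables.

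Square the primal and dual versions of (15) at the midpoints and sum over an antichain. The corresponding subtrees are disjoint, so (14) and $\Gamma\le1/4$ yield

$$\mathcal E(\hat w)\le4(E_0-E_1)+16\Gamma(E_0+E_1)\le(4+16\Gamma)E_0.$$

*Step 3: the initial energy.* Give link $v$ a half-open interval of length $\lambda_v/n_v$. It starts where the interval of its parent link ends, or at $0$ if $p(v)=o$. For each point of $[0,\Gamma)$, the links whose intervals contain that point form an antichain. Integrating over the points gives $E_0\le\Gamma\mathcal E(w^0)$. Finally, $\Gamma(4+16\Gamma)\le4/9$. ∎

## Appendix B. From Random Walks to Hard Instances

Assume that all $\lambda_v>1$, and put $q_v=(\lambda_v-1)/(\lambda_v+1)$.

A *route* draws a random branch and then makes a random, almost surely finite walk along it, from any starting node. A *history* $h$ is a branch together with a nonempty initial segment of the walk that has probability $P(h)>0$. We write $|h|$ for its length and $h^-$ for the history with the last step removed. The link, direction, departure node and arrival node of $h$ are those of its last step.

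A route is *escaping* if, given any downward history on a link $v$, the probability of crossing $v$ again is less than $q_v^2$. Since $1-q_v^2<4/\lambda_v$, it suffices that

$$\Pr[\text{link }v\text{ is never crossed again}\mid h]\ge4/\lambda_v.\tag{16}$$

Let $\mathsf S$ be the message pattern of an execution, recording who sends to whom in each round. A history is *served* if its steps can be matched, in order, to messages over the same links, in the same directions and in strictly increasing rounds. Let $U_v(\mathsf S)$ be the sum of $P(h)$ over the unserved downward histories on link $v$. This is the expected number of unserved downward steps on $v$ when the route is drawn independently of $\mathsf S$.

**Lemma 1.** *Fix an escaping route, an admissible method and $\delta>0$. There is a random instance, always satisfying Scenario 1 and $\mathcal E(0)\le1$, for which*

$$\mathbb E\,\mathcal E(w)\ge\frac1{64}\,\mathbb E\sum_{v\text{ a leaf}}\frac{U_v(\mathsf S)}{\lambda_v}-\delta.$$

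The instance is assembled from functions that store a large table while their Hessians stay close to those of bilinear forms.

**Lemma 2.** *For $\eta,\theta\in(0,1)$ there is $\nu\in(0,1/2]$ with the following property. Let $\{e_i\}$ be finitely many unit vectors with $|e_i^\top e_j|\le\nu$ for $i\ne j$. Let $\sigma$ be an injection from a subset $I$ of the indices into the indices. Then there is a $C^2$ function $G(\alpha,\beta)$ such that:*

*(a) $\nabla G(re_i,0)=(0,re_{\sigma(i)})$ for all $i\in I$ and $r\in[\theta,1]$;*

*(b) at every point, $\nabla^2G$ is within $\eta$ of a matrix $\begin{pmatrix}0&K^\top\\K&0\end{pmatrix}$ with $\|K\|\le1$.*

*Proof.* Put $\eta'=\eta/12$. Choose a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[\theta,1]$ and compactly supported in some interval $(r_0,r_1)$ with $r_0>0$, such that $|r\chi'(r)|\le\eta'$ and $|r^2\chi''(r)|\le\eta'$. A slowly varying function of $\ln r$ has these properties.

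Suppose that $g(0)=0$, $\nabla g(0)=0$ and $\|\nabla^2g\|\le2$ on the ball of radius $r_1$. On that ball, $|g(x)|\le\|x\|^2$ and $\|\nabla g(x)\|\le2\|x\|$. The product rule then gives

$$\big\|\nabla^2[\chi(\|x\|)g(x)]-\chi(\|x\|)\nabla^2g(x)\big\|\le5\eta'.\tag{17}$$

Set $k=\lceil2r_1^2/r_0^2\rceil$ and $\nu=\min(r_0,\eta'/k)$. With $\psi(a,b)=ab\,\chi(\sqrt{a^2+b^2})$, define

$$g(\alpha,\beta)=\sum_{i\in I}\psi\big(e_i^\top\alpha,e_{\sigma(i)}^\top\beta\big),\qquad G=\chi(\|(\alpha,\beta)\|)\,g.$$

Call $i$ active if the argument of its term has norm greater than $r_0$. Any $k$ or fewer of the unit vectors have a Gram matrix of norm at most $1+k\nu\le1+\eta'$. On the ball of radius $r_1$, fewer than $k$ indices are active, since otherwise $kr_0^2<2r_1^2$.

On this ball, $\nabla^2g=E^\top HE$. Here $E$ takes the inner products belonging to the active indices, so $\|E\|^2\le1+\eta'$, and $H$ consists of the Hessians of $\psi$. By (17), each of these Hessians is within $5\eta'$ of $\chi\cdot\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Hence $\nabla^2g$ has the form in (b) with error at most $\eta'+5\eta'(1+\eta')\le7\eta'$. In particular $\|\nabla^2g\|\le2$, and a second use of (17) proves (b).

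At $(re_i,0)$ only $i$ is active, $g=0$, and both cutoffs equal $1$. This proves (a). ∎

*Proof of Lemma 1.*

*Step 1: truncation.* Given the branch, the expected number of downward crossings of $v$ is at most $1/(1-q_v^2)\le\lambda_v$. The expected number of all crossings is therefore at most $2\lambda_v+1\le3\lambda_v$. Since a branch meets an antichain at most once,

$$\sum_{v\in\mathcal A}\frac1{\lambda_v}\sum_{h\text{ on }v}P(h)\le3\quad\text{for every antichain }\mathcal A.\tag{18}$$

The walk has finite expected length. Stopping it after $\ell$ steps preserves the escaping property and (18), and it changes each $U_v$ by an amount that tends to zero as $\ell\to\infty$, uniformly in $\mathsf S$. We may thus assume that the set $\mathcal H$ of histories is finite and that all histories have length at most $\ell$.

*Step 2: the instance.* Choose $\eta\in(0,1/(2\ell)]$ so small that $\gamma=1-\eta$ satisfies $\gamma^{2\ell}\ge1/2$. Step 3 will impose one more upper bound on $\eta$. Take $\nu$ from Lemma 2, with tolerance $\eta/|\mathcal H|$ and $\theta=\frac12\min_h\sqrt{P(h)}$.

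Give each history its own block of $s'=\lfloor s/|\mathcal H|\rfloor$ coordinates in the variable of its link. Choose unit vectors $e_\zeta\in\mathbb R^{s'}$, indexed by the strings over $[M]$ of length at most $\ell$, whose pairwise inner products have absolute value at most $\nu$. Random sign vectors and Hoeffding's inequality allow $M=\lfloor e^{c_0s}\rfloor$ for large $s$, where $c_0>0$ does not depend on $s$.

For each history $h$, its departure node privately holds a uniformly random table $\sigma_h:[M]\to[M]$. The tables are independent. Define pointers and strings by

$$t_h=\sigma_h(t_{h^-}),\qquad\zeta_h=(\zeta_{h^-},t_h).$$

If $|h|=1$, take $t_{h^-}=1$ and $\zeta_{h^-}$ empty. If $|h|>1$, let $G_h$ be the function of Lemma 2 for the injection

$$\zeta\mapsto\big(\zeta,\ \sigma_h(\text{last letter of }\zeta)\big)$$

on strings of length $|h|-1$.

In the space of link variables at node $v$, call the block of $h$ by the name $\alpha_h$ if $h$ arrives at $v$, and $\beta_h$ if it departs from $v$. Summing over the histories that depart from $v$, put

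$$\phi_v=\gamma\sum_{|h|>1}\sqrt{\frac{P(h)}{P(h^-)}}\;G_h(\alpha_{h^-},\beta_h)+\sum_{|h|=1}\sqrt{\frac{P(h)}2}\;e_{\zeta_h}^\top\beta_h.$$

This function depends only on the tables held by $v$.

By Lemma 2(b), $\nabla^2\phi_v=\mathcal K+\mathcal N$ with $\|\mathcal N\|\le\eta$. The symmetric matrix $\mathcal K$ couples only $\alpha_{h^-}$ with $\beta_h$, through $\sqrt{P(h)/P(h^-)}$ times a matrix of norm at most $\gamma$. The ratios $P(h)/P(h^-)$ with a common $h^-$ sum to at most one, so $\|\mathcal K\|\le\gamma$. Keeping the factor $\gamma$ on the error term as well gives $\|\nabla^2\phi_v\|\le\gamma(1+\eta)<1$.

Consequently,

$$F_v=\big(\tfrac14\|\cdot\|^2+\tfrac12\phi_v\big)^*-\tfrac12\|\cdot\|^2$$

is smooth and strongly convex. Moreover, $g=\nabla F_v(x)$ holds exactly when $x-g=\nabla\phi_v(x+g)$. With $a_v=u_v+y_v$ and $b_v=u_v-y_v$, condition (4) becomes

$$\big(b_v,(a_j)_{j\in\mathcal C_v}\big)=\nabla\phi_v\big(a_v,(b_j)_{j\in\mathcal C_v}\big).\tag{19}$$

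In block form, (19) says that $\alpha_h=\nabla_{\beta_h}\phi$ at the departure node of $h$ and $\beta_h=\nabla_{\alpha_h}\phi$ at its arrival node. By Lemma 2(a), it is solved by

$$\beta_h=0,\qquad\alpha_h=r_he_{\zeta_h},\qquad r_h=\gamma^{|h|-1}\sqrt{P(h)/2},$$

with all unused coordinates zero. Note that $P(h)/4\le r_h^2\le P(h)/2$. Block $h$ of $u^\star$ is therefore $\frac12r_he_{\zeta_h}$, and block $h$ of $w^\star$ has squared norm $r_h^2/2$. By (18), $\mathcal E(0)\le1$.

*Step 3: the subtree costs.* Each $V_v$ is differentiable, being a partial minimum of a smooth, strongly convex function. Take two values of $u_v$, extend each optimally to $\mathcal T_v$, and put $y_i=\nabla V_i(u_i)$. Both configurations satisfy (19) on $\mathcal T_v$. Write $\Delta$ for their difference.

Let $\xi$ collect the differences of the arguments of the functions $\phi_i$, $i\in\mathcal T_v$. Averaging the Hessians along segments preserves their form, so

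$$\xi=J_1\Delta a_v+J_2(\mathcal K+\mathcal N)\xi,\qquad\Delta b_v=J_3(\mathcal K+\mathcal N)\xi.$$

Here $\mathcal K$ and $\mathcal N$ are block diagonal over the nodes, and $J_1,J_2,J_3$ are coordinate maps of norm at most one.

The matrix $J_2\mathcal K$ moves $\alpha$-blocks to longer histories and $\beta$-blocks to shorter ones. Hence $(J_2\mathcal K)^\ell=0$ and $\|(I-J_2\mathcal K)^{-1}\|\le\ell$. By the resolvent identity, deleting $\mathcal N$ changes the linear map $\Delta a_v\mapsto\Delta b_v$ by at most $4\ell^2\eta$.

With $\mathcal N$ deleted, this map is the direct sum of a matrix $R$ and its transpose. The matrix $R$ takes the $\alpha$-blocks of downward histories on $v$ to those of upward histories on $v$. Its block $(h',h)$ vanishes unless $h'$ extends $h$ to the next crossing of $v$. In that case the block has norm at most $\sqrt{P(h')/P(h)}$. Each $h'$ has at most one such $h$, so

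$$\|R\|^2\le\max_h\Pr[v\text{ is crossed again}\mid h]<q_v^2.$$

For sufficiently small $\eta$, independent of $s$ and of the tables, we obtain $\|\Delta b_v\|\le q_v\|\Delta a_v\|$. Equivalently,

$$\|\Delta u_v\|^2+\|\Delta y_v\|^2\le(\lambda_v+\lambda_v^{-1})\langle\Delta u_v,\Delta y_v\rangle.$$

Cauchy–Schwarz gives $\|\Delta y_v\|/\|\Delta u_v\|\in[1/\lambda_v,\lambda_v]$. Substituting back gives $\langle\Delta u_v,\Delta y_v\rangle\ge\|\Delta u_v\|^2/\lambda_v$. Thus Scenario 1 holds.

*Step 4: unserved pointers cannot be guessed.* Fix the seed. All estimates below are uniform in it. Let $B=e^{o(s)}$ bound the number of rounds and the message length, and pad the execution to $B$ rounds.

Let $k(h)$ be the earliest round by which $h$ is served, or $B$ if it is unserved. Let $I_h$ consist of $\zeta_h$ and the full transcript of rounds $1,\dots,k(h)$. For $|h|=1$, put $k(h^-)=0$ and let $I_{h^-}$ be empty.

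Whether $k(h)=k$ is decided by the first $k$ rounds. Each message or silence constrains only its sender's tables, and each letter of $\zeta_h$ fixes one table entry. Hence, given $I_h$, the data of the nodes are independent, and each is uniform on a set. We call this set the node's *factor*.

Let $d_h$ be the expected total variation distance between the law of $t_h$ given $I_{h^-}$ and the uniform law. We show by induction that $d_h\to0$ as $s\to\infty$. For $|h|=1$, we have $d_h=0$.

Let $h$ go from node $i$ to node $v$. Define the *silent run* by starting from the transcript in $I_{h^-}$ and running the nodes on $v$'s side of this link until round $B$, with no further messages from $i$. This run is determined by $I_{h^-}$ and the data on $v$'s side. Given $I_{h^-}$, the pointer $t_h$ depends only on the data of $i$, so it is independent of the data on $v$'s side. Therefore, for any set $Z\subseteq[M]$ determined by $I_{h^-}$ and those data,

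$$\Pr[t_h\in Z]\le d_h+\max|Z|/M.\tag{20}$$

For $0\le k\le B$, let $\mathcal R_k$ be the set of possible data of $v$ that agree with $\zeta_{h^-}$ and reproduce the actions of $v$ in the first $k$ rounds of the silent run. In the actual run, $i$ sends nothing to $v$ strictly between rounds $k(h^-)$ and $k(h)$. The last letter of $\zeta_h$ constrains only $i$. Thus the factor of $v$ given $I_h$ is $\mathcal R_{k(h)}$.

Fix $\delta'>0$. The variable $I_h$ has at most $e^{K_0}$ values, where $K_0=O(NB^2+\ell\log M)=e^{o(s)}$. Put $K=K_0+\ln(1/\delta')$, and call a set of data *thick* if its prior probability is at least $e^{-K}$. By a union bound over the values of $I_h$, the factor of $v$ is thick with probability at least $1-\delta'$.

Let $h'$ extend $h$ by one step, so that $v$ holds $\sigma_{h'}$. The uniform law on a thick set has relative entropy at most $K$ with respect to the prior. Under the prior, table entries are independent, so the relative entropies of their marginals sum to at most $K$. By Pinsker's inequality, at most $K/(2\delta'^2)$ indices $t$ have $\sigma_{h'}(t)$ further than $\delta'$ from uniform.

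Let $Z$ collect these indices over all thick sets $\mathcal R_k$. Since $t_{h'}=\sigma_{h'}(t_h)$, inequality (20) gives

$$d_{h'}\le2\delta'+d_h+\frac{(B+1)K}{2\delta'^2M}.$$

Letting $s\to\infty$ and then $\delta'\to0$ completes the induction.

*Step 5: the error.* Let $h$ be a downward history on link $v$. Decode block $h$ of the output $z_v$ to the nearest point $\frac12r_he_\zeta$, and use the last letter of $\zeta$ as a guess for $t_h$.

If $h$ is unserved, node $v$ has the same output as in the silent run. By (20), the probability that $h$ is unserved and the guess is correct is at most $d_h+1/M$, which tends to zero.

Distinct vectors $e_\zeta$ are at distance at least one. A wrong guess therefore means a squared error of at least $r_h^2/16\ge P(h)/64$ in block $h$. Sum over the downward histories on the leaf links, which form an antichain, and take $s$ large. ∎

## Appendix C. Proofs of Theorems 2 and 3

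List the queried links of a pattern $\mathsf S$ in order of time, breaking ties arbitrarily, to obtain its *query word*. The downward steps of a served history form a subsequence of this word.

**Lemma 3.** *Let a branch have links $1,\dots,n$ from top to bottom, with $\sum_d1/\lambda_d\le1/32$. There is an escaping route on it such that every pattern with $Q_d$ queries on link $d$ satisfies*

$$U_n(\mathsf S)\ge\frac{\lambda_n}{128}\,2^{-136/H},\qquad H=\sum_{d=1}^n\frac{\lambda_d}{Q_d}\in(0,\infty].$$

*Proof.* Put $m_d=\lambda_d/8\ge4$. For $1\le d<n$, put $g_d=\frac12\min(m_d,m_{d+1})$, and let $g_0=g_n=0$. Define $\xi(d)=\sum_{1\le j<d}1/g_j$. Then $\xi(n)\le4\sum_d1/m_d\le1$.

Consider the Markov chain on $[n]$ that moves from $d$ to $d+1$ with probability $g_d/m_d$, moves to $d-1$ with probability $g_{d-1}/m_d$, and otherwise stays. At an interior state, the increment of $\xi$ has mean zero and mean absolute value $2/m_d$. At an end state, its mean absolute value is at most $1/m_d$.

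Start the chain at $n$. Each visit to $d$ is a downward crossing of link $d$. Between visits, the walk takes the zero, one or two upward steps needed to reach the top of the next link. After each visit to $n$, the walk stops with probability $1/m_n$.

*The route is escaping.* After a visit to $d$, link $d$ is crossed again only if a later state is at most $d$. For $d<n$, put $r=\xi(n)-\xi(d)$. Optional stopping for $\xi$ gives two probabilities:

- From $d$, the chain reaches $n$ before any further state at most $d$ with probability $1/(m_dr)$.
- An excursion from $n$ reaches $d$ with probability $1/(m_nr)$.

Once at $n$, the walk therefore stops before reaching $d$ with probability at least $r/(1+r)$. The probability in (16) is at least $1/(m_d(1+r))\ge4/\lambda_d$. For $d=n$ it is $8/\lambda_n$.

*No pattern advances the walk quickly.* Ignore stopping for now, and match the chain greedily to the query word. Let $X$ be the first state not yet matched. Reading the letter $d$ advances the chain exactly when $X=d$. Write the expected number of matched visits to $d$ as $m_d\vartheta_d$.

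The expected net number of moves from $d+1$ to $d$ is $g_d(\vartheta_{d+1}-\vartheta_d)$. It equals the probability that the final $X$ is at most $d$, so it lies in $[0,1]$. Hence

$$\vartheta_n-1\le\vartheta_d\le\vartheta_n\quad\text{for all }d.$$

Let $X'$ be an independent copy of $X$, driven by the same word. The spread $\Phi=\mathbb E|\xi(X)-\xi(X')|$ starts at zero and never exceeds one. Suppose that the letter $d$ is read when $\Pr[X=d]=p$.

If $d$ is interior, $\Phi$ increases by at least $2p^2/m_d$. Indeed, when exactly one copy moves, the expected distance cannot decrease, by convexity. When both move, the distance rises from zero to at least $2/m_d$ in expectation, by Jensen's inequality.

If $d$ is an end state, $\Phi$ changes by at least $-2p/m_d\ge2p^2/m_d-4p/m_d$.

Suppose that $\vartheta_n\ge2$. Then all $\vartheta_d\ge1$, so all $Q_d>0$. The $Q_d$ values of $p$ belonging to the letter $d$ sum to $m_d\vartheta_d$. Summing the changes of $\Phi$ and using Cauchy–Schwarz gives

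$$\tfrac14(\vartheta_n-1)^2H\le\sum_d\frac{2m_d\vartheta_d^2}{Q_d}\le1+8\vartheta_n\le17(\vartheta_n-1).$$

In all cases, therefore, $\vartheta_n\le2+68/H$.

Now restore the independent stopping decisions. By Jensen's inequality, the walk survives all matched visits with probability at least $(1-1/m_n)^{m_n\vartheta_n}\ge4^{-\vartheta_n}$. It then makes on average $m_n$ further visits to $n$, all unserved. Thus $U_n\ge m_n4^{-2-68/H}$. ∎

*A common lower bound.* Assume Scenario 2. Draw a branch from any distribution and follow the route of Lemma 3 on it. Let $\omega_v$ be the probability that the branch contains $v$. Let $\tau_v\ge0$ be any numbers that sum to one on each branch that can be drawn. By Cauchy–Schwarz, each such branch $\mathcal B$ satisfies

$$1/H\le\sum_{v\in\mathcal B}\tau_v^2Q_v/\lambda_v.$$

Lemmas 1 and 3 and Jensen's inequality then give, for every $\delta>0$, a random instance with

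$$\mathbb E\,\mathcal E(w)\ge2^{-13-136\sum_v\omega_v\tau_v^2\,\mathbb EQ_v/\lambda_v}-\delta.\tag{21}$$

*Proof of Theorem 2.* Write $\Gamma=\Gamma(T)$. For the lower bound, use a single branch that attains (8), with $\tau_v=\lambda_v/(T_v\Gamma)$. The sum in (21) is then at most $1/\Gamma$. Let $\delta\to0$.

For the upper bound, put $K=\lfloor1/(13\Gamma)\rfloor$. If $K=0$, output zero. Otherwise $T_v/K\ge13$, so $n_v=\lfloor T_v/K\rfloor\ge\frac{12}{13}T_v/K$ and $\Gamma(n)\le1/12$. By Theorem 1 and Remark 2, $K$ epochs give error at most $2^{-K}$. ∎

*Proof of Theorem 3.* The numbers $\omega_v$ in (11) describe the random branch that moves from each node $v$ to its child $j$ with probability $W_j^2/S_v^2$. By (10) and (11),

$$\frac{S_{p(v)}}{\sqrt{\omega_{p(v)}}}=\frac{W_v}{\sqrt{\omega_v}}=W\tau_v+\frac{S_v}{\sqrt{\omega_v}}.$$

Telescoping shows that the $\tau_v$ sum to one on every branch. Hence $\sum_v\omega_v\tau_v=1$.

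The stated rates satisfy $\Gamma(n)\le1/12$. One epoch has price at most

$$13\sum_v\frac{\pi_v\lambda_v}{\tau_v}=13W^2\sum_v\omega_v\tau_v=13W^2.$$

Theorem 1 gives the upper bound. For the lower bound, $\omega_v\tau_v^2/\lambda_v=\pi_v/W^2$, so the sum in (21) is the expected price divided by $W^2$. ∎

## Appendix D. Proof of Theorem 4

With equal rates, each period takes one round. The upper bound therefore follows from Theorem 1.

For the lower bound, take a branch $1,\dots,n$ that attains $\Lambda$, and put $m_d=\lambda_d/8\ge1$. A *cycle* starts at the root. For $d=1,\dots,n$, it crosses link $d$ downward an independent geometric number of times, at least one and with mean $m_d$, stepping back up between these crossings. After each cycle the walk stops with probability $1/2$. Otherwise it returns to the root and starts another cycle. The probability in (16) is $1/(2m_d)=4/\lambda_d$, so the route is escaping.

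The number $Z$ of downward steps in a cycle satisfies $\mathbb EZ=\Lambda/8$ and $\mathbb EZ^2\le2(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\Pr[Z\ge\Lambda/16]\ge1/8$.

Suppose that the method uses at most $r$ rounds, and put $k=\lceil16r/\Lambda\rceil$. With probability at least $16^{-k}$, the first $k$ cycles contain at least $r$ steps and another cycle follows. No step of that cycle is served, so $U_n\ge16^{-k}m_n$. By Lemma 1, the error is at least $2^{-13-64r/\Lambda}$. ∎

## Appendix E. Proof of Theorem 5

Put $K=\lceil12k/q^2\rceil$ and $p=q^2/(2k)$. We define a random *pass* over a block of $K^j$ consecutive links. For $j=0$, it is one downward step. For $j\ge1$, split the block into $K$ equal parts and treat them in order. Make a pass over the current part. Then, with probability $p$, climb to the top of that part and make one more independent pass over it.

The route is a pass over the whole chain. A link just crossed downward is crossed again only if one of at most $k$ pending decisions calls for a repeat. This has probability at most $kp<q^2$, so the route is escaping.

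Let $Y_j$ be the word of downward steps in a pass over $K^j$ links. Let $C_j$ be the least length of a fixed word that contains $Y_j$ as a subsequence with probability at least $1/2$. Then $C_0=1$. We claim that $C_j\ge\frac32KC_{j-1}$.

Take a word that attains $C_j$, and restrict it to the letters of each of the $K$ parts. Each restriction has length at least $C_{j-1}$. Call a restriction *short* if its length is less than $2C_{j-1}$.

Deleting a middle letter splits a short restriction into two words, each shorter than $C_{j-1}$. If the restriction contains two consecutive passes, then the first pass lies in the left word or the second lies in the right word. For independent passes, both alternatives fail with probability greater than $1/4$. A short restriction therefore fails to contain its part of $Y_j$ with probability at least $p/4$.

These failures are independent across the parts. The number $b$ of short restrictions thus satisfies $(1-p/4)^b\ge1/2$, which gives $b<3/p\le K/2$. Hence $C_j\ge(2K-b)C_{j-1}\ge\frac32KC_{j-1}$, and $C_k\ge(3/2)^kN$.

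Suppose that a method sends at most $C_k/2$ queries in expectation on every instance. With probability at least $1/2$, its query word is shorter than $C_k$. For such a word, the last step of the route, which crosses the leaf link downward, is unserved with probability greater than $1/2$. Lemma 1 gives error at least $1/(256\sqrt\kappa)$.

The last assertion follows from $k\sim\ln N/\ln\ln N$ and $\ln(3/2)>0.4$. ∎

## References

[1] B. Nguyen, S. Wei, and T. X. Nghiem, "Communication-efficient ADMM over hierarchical networks," arXiv:2609.09361, 2026.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

[3] B. Khaki, C. Chu, and R. Gadh, "A hierarchical ADMM based framework for EV charging scheduling," in *Proc. IEEE/PES Transmission and Distribution Conf.*, 2018.

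[4] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NIPS*, 2015.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[7] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[8] G. Zhang, W. B. Kleijn, and R. Heusdens, "On relationship between primal-dual method of multipliers and Kalman filter," arXiv preprint, 2017.

[9] P. Sinha and E. de Sturler, "Coefficient-specific communication trees for consensus ADMM in decentralized imaging," arXiv:2612.24824, 2026.

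[10] S. Khoshfetrat Pakazad, A. Hansson, M. S. Andersen, and I. Nielsen, "Distributed primal–dual interior-point methods for solving tree-structured coupled convex problems using message-passing," *Optim. Methods Softw.*, vol. 32, 2017.

[11] P. Barros, V. Guigues, J. Liang, and R. D. C. Monteiro, "Dimension-free complexity guarantees for dual dynamic programming," arXiv:2606.10203, 2026.

[12] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[13] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Math. Program.*, vol. 201, 2023.

[14] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[15] N. J. Kalton and N. T. Peck, "Twisted sums of sequence spaces and the three space problem," *Trans. Amer. Math. Soc.*, vol. 255, 1979.

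[16] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick, "Maximum overhang," *Amer. Math. Monthly*, vol. 116, 2009.

[17] L. Florescu, Y. Peres, and M. Z. Rácz, "Optimal control for diffusions on graphs," *SIAM J. Discrete Math.*, vol. 32, 2018.
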